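# Accelerated Tilted Schrödinger Bridge Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted Schrödinger Bridge Matching (TSBM) adapts a pretrained bridge to a reward-tilted target by alternating two regressions. Kholkin, Burnaev and Korotin proved that its exact stages converge in path-space relative entropy for sub-Gaussian marginals. The best published rate in that generality is $O(1/k)$. We keep both regressions and change only the terminal reward passed to the controller. The new method has error $O(1/k^2)$ after $k$ stages, and sixth moments of the marginals suffice. More generally, it has error $O(k^{-\min(m-1,2)})$ when the relative potentials lie in $L^m$, without knowing $m$. We prove that this exponent is minimax optimal among deterministic methods that use a stage through its terminal marginal. The worst-case error of TSBM itself is at least of order $1/k$, even for bounded potentials.

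## 1 Introduction

Let $P$ be a Schrödinger bridge from $p_0$ to $p_1$, and let $r$ be a reward. Reward tilting asks for the bridge $P^*$ from the same source to $p_1^r\propto p_1e^r$. Kholkin et al. [1] compute it by TSBM, in which each stage solves a control problem and then fits a corrector. Their main result [1, Theorem 1] is that $\mathrm{KL}(P^*\Vert P^{(k)})\to0$ for exact stages. It assumes sub-Gaussian marginals, a reward bounded above, and reference scores of linear growth.

TSBM is an instance of Sinkhorn's algorithm, so the analysis of Ghosal and Nutz [2] gives the rate $O(1/k)$ under these hypotheses. Each stage is a full fine-tuning run, which makes the number of stages important. Sinkhorn-type methods can be accelerated when a sup-norm bound on the potentials is available [3, 4]. On $\mathbb R^d$, however, the potentials are typically unbounded.

We determine how fast one can converge in this setting. Our contributions are:

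1. **Method.** We give an accelerated method with one controller update and one corrector update per stage (§4). It converges without any moment assumption on the marginals. Under sixth moments its error is $O(1/k^2)$, with no logarithmic loss. Rewards unbounded above are also covered.
2. **Theory.** We prove lower bounds (§6). The rate $1/k^2$ is minimax optimal, three moments of the potentials are exactly what it requires, and unmodified TSBM does not attain it.

**Notation.** We write $\nu=p_1^r$, assuming that $r$ is real valued and $e^r\in L^1(p_1)$. We abbreviate $\int f\,d\nu$ to $\nu(f)$. The reference diffusion $R$ starts from $p_0$ and has endpoint law $p^R_{0,1}$ and transition density $p^R_{1|0}$. The bridge $\mathrm{SB}_R(p_0,p_1)$ minimizes $\mathrm{KL}(\cdot\Vert R)$ among path laws with these marginals. Distributions and their densities share a symbol.

## 2 Background

**Stochastic optimal control.** Add a control $\sigma_tu_t$ to the drift of $P$, and minimize $\mathbb E[\frac12\int_0^1\|u_t\|^2dt-\beta(X_1)]$ for a terminal reward $\beta$. The optimal law $P^\beta$ is given by
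$$
\frac{dP^\beta}{dP}=\frac{e^{\beta(X_1)}}{Z_\beta(X_0)},\qquad Z_\beta(x)=\mathbb E_P[e^{\beta(X_1)}\mid X_0=x].\tag{1}
$$
It starts from $p_0$. We denote its terminal law by $p_1^\beta$.

**Controller and Corrector Matching.** Write $dP/dR=\varphi_1(X_1)/\varphi_0(X_0)$. Then
$$
p_1^\beta=\varphi_1e^\beta\,\widehat\varphi_1^{\,\beta},\qquad 
\widehat\varphi_1^{\,\beta}(y)=\int \frac{p^R_{1|0}(y|x)}{\varphi_0(x)Z_\beta(x)}\,p_0(dx).\tag{2}
$$
A *stage with reward $\beta$* has two parts. The Controller Update runs Adjoint Matching [5] with terminal adjoint $-\nabla\beta(X_1)$. The Corrector Update regresses $\nabla_{x_1}\log p^R_{1|0}(X_1|X_0)$ on $X_1$ under the resulting law [6].

A stage is *exact* if it returns $P^\beta$ and $h^\beta=\nabla\log\widehat\varphi_1^{\,\beta}$. The population regressions are identified with these objects in [1, Appendices A.5–A.6], under regularity conditions imposed at every stage. Like the theorem of [1], our results concern exact stages.

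**TSBM.** We count the pretrained model, with $\beta=0$ and $h^0=h_{\rm old}$, as stage 1. After a stage with reward $\beta$, TSBM uses the reward whose gradient is $\nabla r-h^\beta+h_{\rm old}$.

## 3 Tilting as Optimization over Terminal Rewards

### 3.1 Relative potentials

Our convergence analysis uses a single hypothesis. It makes sense for any law $P$ with endpoints $(X_0,X_1)$.

**Assumption 1.** There is $\beta^*\in L^1(\nu)$ such that $\alpha^*:=-\log Z_{\beta^*}\in L^1(p_0)$ and $P^*:=P^{\beta^*}$ has terminal law $\nu$.

Any $Q$ with marginals $p_0,\nu$ then satisfies $\mathrm{KL}(Q\Vert P)=\mathrm{KL}(Q\Vert P^*)+p_0(\alpha^*)+\nu(\beta^*)$. Hence $P^*=\mathrm{SB}_P(p_0,\nu)$. We call $\alpha^*,\beta^*$ the *relative potentials*.

**Proposition 1 (Moments of the potentials).** *Let $P=\mathrm{SB}_R(p_0,p_1)$. Suppose that $p^R_{0,1}$ is equivalent to $p_0\otimes p_1$ and that $\mathrm{KL}(p_0\otimes p_1\Vert p^R_{0,1})<\infty$.*

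*(a) If $r$ is bounded above, then Assumption 1 holds and $P^*=\mathrm{SB}_R(p_0,\nu)$.*

*(b) Let $m\ge1$, $s\in(1,\infty]$ and $1/s+1/s'=1$. Suppose that $e^r\in L^s(p_1)$, that $\mathrm{KL}(p_0\otimes\nu\Vert p^R_{0,1})<\infty$ (automatic if $s=\infty$), and that*
$$
|\log p^R_{1|0}(y|x)|\le C(1+\|x\|^2+\|y\|^2).\tag{3}
$$
*If $p_0,p_1$ have moments of order $2ms'$, then the conclusion of (a) holds, with $\alpha^*\in L^m(p_0)$ and $\beta^*\in L^m(\nu)$.*

The hypotheses of (a) are Assumption 1 of [1]. The score bound in Assumption 2 of [1] implies (3), by integration along a segment. All proofs are in Appendix A.

### 3.2 The objective and the residual

For $\beta\in L^1(\nu)$ define
$$
G(\beta)=\int(\log Z_\beta+\alpha^*)\,dp_0-\nu(\beta-\beta^*),
$$
and let $\mathcal D=\{\beta\in L^1(\nu):G(\beta)<\infty\}$. The *residual* and the *marginal error* of a stage are
$$
\ell_\beta=\log\frac{dp_1^\beta}{d\nu},\qquad D(\beta)=\mathrm{KL}(\nu\Vert p_1^\beta).
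$$
Put $\psi(t)=e^t-1-t$. The next proposition collects standard facts about the entropic semi-dual, with the integrability that we need.

**Proposition 2.** *Under Assumption 1, $G$ is convex with values in $[0,\infty]$, and $\mathcal D$ contains all bounded functions. For $\beta\in\mathcal D$:*

*(a) $G(\beta)=\mathrm{KL}(P^*\Vert P^\beta)\ge D(\beta)=\nu(\psi(\ell_\beta))$.*

*(b) $\beta-\ell_\beta\in\mathcal D$ and $G(\beta-\ell_\beta)\le G(\beta)-D(\beta)$.*

*(c) For bounded $\delta$, $\ \nu((e^{\ell_\beta}-1)\delta)\le G(\beta+\delta)-G(\beta)\le2\|\delta\|_\infty$.*

The residual can be computed without access to $p_1$. Let $V_\beta(y)=\int_0^1(h^\beta-h_{\rm old})(ty)\cdot y\,dt$. By (2), $\ell_\beta$ equals $\beta-r+V_\beta$ up to a constant. The identity $\mathbb E_{P^\beta}e^{-\ell_\beta(X_1)}=1$ fixes that constant:
$$
\ell_\beta=\beta-r+V_\beta+\log\mathbb E_{P^\beta}\big[e^{(r-\beta-V_\beta)(X_1)}\big].\tag{4}
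$$
In this notation, TSBM is the iteration $\beta_{k+1}=\beta_k-\ell_{\beta_k}$.

## 4 Accelerated Tilted Schrödinger Bridge Matching

We average the TSBM step with a second sequence that accumulates truncated residuals. This is the linear coupling with gradient truncation of Allen-Zhu et al. [3]. They confine the second sequence to a box that contains the solution. We instead use dual averaging [7] with a superquadratic regularizer, which lets the second sequence grow linearly in $k$. The TSBM step absorbs the truncation error at that growth rate, so only the tails of the potentials remain in the bound.

Fix $q\ge2$; the choice $q=3$ gives all the rates in $k$ below. Set
$$
A_k=k^q,\quad a_k=A_k-A_{k-1},\quad \tau_k=\frac{a_k}{A_k},\quad \gamma_k=4q^2k^{q-2},\quad L_k=\frac{k}{16q},
$$
$$
\xi(t)=\frac{2t}{2+|t|},\qquad \omega_k(z)=\frac{\gamma_k}{2}z^2+\frac{2(16q)^q}{q+1}|z|^{q+1}.
$$

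**Algorithm 1 (Accelerated TSBM).** Initialize the functions $s_0=\bar\beta_0=0$. For $k=1,2,\dots$:

1. Set $z_k=(\omega_k')^{-1}(s_{k-1})$ and $\beta_k=(1-\tau_k)\bar\beta_{k-1}+\tau_kz_k$, pointwise.
2. Run one stage with reward $\beta_k$, and form $\ell_k=\ell_{\beta_k}$ by (4).
3. Set $\bar\beta_k=\beta_k-\ell_k$ and $s_k=s_{k-1}-a_k\xi(\ell_k)$.

The scalar maps $\xi$ and $(\omega_k')^{-1}$ are $C^1$. Hence every $\beta_k$ is $C^1$ when $r$ is $C^1$ and the correctors are continuous, as Adjoint Matching requires.

Write $G_k=\mathrm{KL}(P^*\Vert P^{\beta_k})$ and $D_k=D(\beta_k)$. Define the tail function
$$
T(t)=\int\log(1+e^{\alpha^*-t})\,dp_0+5\,\nu\big((|\beta^*|-t)_+\big).
$$

**Theorem 1 (Accelerated convergence).** *Under Assumption 1, Algorithm 1 is well defined, and for every $k\ge1$,*
$$
G_k+\sum_{j<k}\Big(\frac jk\Big)^qD_j\ \le\ \frac{4q^2}{k^2}\,\nu\big(\min(|\beta^*|,L_k)^2\big)+2\int_0^1qt^{q-1}\,T(tL_k)\,dt.\tag{5}
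$$
*Moreover:*

*(i) $G_k\to0$.*

*(ii) If $\alpha^*\in L^m(p_0)$ and $\beta^*\in L^m(\nu)$ with $1<m\le3$, then*
$$
G_k\le C_{m,q}\big(1+\|\alpha^*\|_m^m+\|\beta^*\|_m^m\big)\,k^{1-m}.
$$
*If $m=3$ and $q>2$, then also $\limsup_k k^2G_k\le4q^2\,\mathrm{Var}_\nu(\beta^*)$.*

*(iii) If $|\beta^*|\le B$, then $G_k\le 4q^2B^2/k^2+4B\,(16qB/k)^q$.*

The dimension does not enter these bounds. Since $D_k\le G_k$ and $\sum_{j\le k}(j/k)^q\ge k/(q+1)$, Theorem 1 and Proposition 1 give the following strengthening of the guarantee in [1].

**Corollary 1.** *Under Assumption 1 of [1] alone, $\mathrm{KL}(\mathrm{SB}_R(p_0,p_1^r)\Vert P^{\beta_k})\to0$. If also (3) holds and $p_0,p_1$ have sixth moments, then*
$$
\mathrm{KL}\big(\mathrm{SB}_R(p_0,p_1^r)\,\Vert\,P^{\beta_k}\big)=O(k^{-2}),\qquad \min_{j\le k}\mathrm{KL}\big(p_1^r\Vert p_1^{\beta_j}\big)=O(k^{-3}).
$$
*In particular, these rates hold for every problem covered by [1, Theorem 1]. They also hold for the unbounded rewards of Proposition 1(b) with $m=3$.*

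Under the Girsanov conditions of [1], $2G_k$ is the integrated mean-square error of the controller under $P^*$. That error therefore decays at the same rate.

## 5 Related Work

**Convergence of Sinkhorn's algorithm.** The link between controller–corrector alternation and Sinkhorn's algorithm comes from [6], and was adapted to tilting in [1]. For quadratic costs and sub-Gaussian marginals, Ghosal and Nutz [2] prove $O(1/k)$ for the couplings and $O(1/k^2)$ for the marginal entropies. Exponential rates for unbounded costs are known under additional convexity or tail conditions [8, 9, 10]. Those conditions do not follow from the hypotheses of [1].

**Acceleration.** The closest work is Allen-Zhu et al. [3, Theorem 4.12]. For finite matrices, and given a bound $B$ on the sup norm of the potential, they obtain $O(B^2/k^2)$ after a warm start of $O(B\log B)$ steps. Theorem 1(iii) is a continuous counterpart of their result. Our new upper bounds are (5), (i) and (ii), where no finite $B$ need exist.

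Srinivasan and Jiang [4] give an $O(1/k^2)$ semi-dual method on continuous spaces, based on projection onto a sup-norm ball. Chen and Xu [11] accelerate Sinkhorn's algorithm for positive matrices. Their global $O(1/k^2)$ estimate assumes a uniform bound on the number of restarts in each phase.

**Lower bounds.** Resisting oracles and path-shaped hard instances are classical in convex optimization [12, 13]. Our second hard instance is inspired by the cluster trees of Kuhn, Moscibroda and Wattenhofer [14], in which geometrically growing degrees hide a large cluster from local algorithms.

## 6 Lower Bounds

A *residual method* is a deterministic rule that chooses each $\beta_j$ as an arbitrary function of $p_0,p_1,r$ and the earlier residuals $\ell_1,\dots,\ell_{j-1}$. It is *pointwise* if $\beta_1=0$ and $\beta_{j+1}(y)=\Psi_j(\ell_1(y),\dots,\ell_j(y))$ for fixed continuous maps $\Psi_j$. Algorithm 1 is pointwise. So is TSBM, with or without a prescribed schedule of damping or momentum.

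Let $\mathcal C_m$ be the class of problems satisfying Assumption 1 with $\|\alpha^*\|_m\le1$ and $\|\beta^*\|_m\le1$. Let $\mathcal C_\infty(B)$ be the class with $|\beta^*|\le B$. Since $|\beta^*|\le B$ implies $|\alpha^*|\le B$, we have $\mathcal C_\infty(1)\subset\mathcal C_m$.

**Theorem 2 (Lower bounds).** *Fix $k\ge1$ and a residual method.*

*(i) If $0<B\le k$, some problem in $\mathcal C_\infty(B)$ has $G_k\ge B^2/(300k^2)$.*

*(ii) If $m\ge1$, some problem in $\mathcal C_m$ has $G_k\ge c_m\,(k\log(k+1))^{1-m}$, where $c_m>0$ depends only on $m$.*

*(iii) If the method is TSBM and $0<B\le\sqrt k$, some problem in $\mathcal C_\infty(B)$ has $G_k\ge B^2/(400k)$.*

*For pointwise methods, $P$ can be taken to be a Schrödinger bridge for Brownian motion, with $p_0$ compactly supported, $p_1$ positive with Gaussian tails, and $r$ smooth and bounded. In (i) and (iii) one can then take $d=1$.*

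The minimax error over $\mathcal C_m$ is therefore of exact order $k^{-2}$ for $m\ge3$. For $1<m<3$ it is $k^{1-m}$ up to a logarithmic factor. Algorithm 1 with $q=3$ attains all these exponents at once.

On $\mathcal C_\infty(B)$, consider an accuracy $\varepsilon<1/400$. Applying Theorem 2 with $\min(B,k)$ or $\min(B,\sqrt k)$ in place of $B$, and then Theorem 1(iii), gives these worst-case stage counts.

| Method | Stages needed for $G_k\le\varepsilon$ |
|---|---|
| TSBM | at least $B^2/(400\varepsilon)$ |
| Any residual method | at least $B/\sqrt{300\varepsilon}$ |
| Algorithm 1 with $q=2+\log(1+B)$ | at most $\lceil44qB/\sqrt\varepsilon\,\rceil$ |

## 7 Discussion

**Potential impact.** Reusing earlier correctors reduces the guaranteed number of fine-tuning runs from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$. The proof of Theorem 1 uses only (1) and Assumption 1, so it also applies to static entropic transport on general spaces.

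**Limitations and future work.** We analyze exact stages and report no experiments. Algorithm 1 stores two scalar functions and needs the primitive and the expectation in (4), whereas TSBM uses only gradients. On problems where TSBM converges exponentially, it can be the faster method.

The hard instances of Theorem 2 depend on $k$. For methods that are not pointwise, they are general endpoint laws rather than Brownian bridges. The logarithmic gap for $m<3$ and the effect of regression errors remain open.

## A Proofs

### A.1 Proof of Proposition 1

We use the following existence theorem ([15, Theorem 2.1] and [16, Proposition 2.3]). If $p^R_{0,1}$ is equivalent to $p_0\otimes\rho$ and $\mathrm{KL}(p_0\otimes\rho\Vert p^R_{0,1})<\infty$, then $\mathrm{SB}_R(p_0,\rho)$ exists. Its density with respect to $R$ is $e^{f_\rho(X_0)+b_\rho(X_1)}$, where $f_\rho\in L^1(p_0)$ and $b_\rho\in L^1(\rho)$.

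Let $w=d\nu/dp_1$. If $w$ is bounded, so is $w|\log w|$, and hence $\mathrm{KL}(p_0\otimes\nu\Vert p^R_{0,1})<\infty$. In both (a) and (b), the theorem thus applies to $\rho=p_1$ and to $\rho=\nu$. Put $\alpha^*=f_\nu-f_{p_1}$ and $\beta^*=b_\nu-b_{p_1}$. Then $\mathrm{SB}_R(p_0,\nu)$ has density $e^{\alpha^*(X_0)+\beta^*(X_1)}$ with respect to $P$. Both laws start from $p_0$, so $\alpha^*=-\log Z_{\beta^*}$. For bounded $w$ we have $L^1(p_1)\subset L^1(\nu)$, which proves (a).

For (b), let $\rho\in\{p_1,\nu\}$, and suppose that $p_0,\rho$ have moments of order $2n$ for a real $n\ge1$. Put $c=-\log p^R_{1|0}$ and $g_\rho=b_\rho-\log\rho$. Both $c$ and $c+\log\rho$ are $p_0\otimes\rho$-integrable, so $g_\rho\in L^1(\rho)$. The endpoint law $\pi$ of the bridge has density $e^\Theta$ with respect to $p_0\otimes\rho$, where $\Theta=f_\rho+g_\rho-c$.

Jensen's inequality in $\int e^{\Theta(x,y)}\rho(dy)=1$, together with (3), gives $f_\rho(x)\le C'(1+\|x\|^2)$. Symmetrically, $g_\rho(y)\le C'(1+\|y\|^2)$. Since $\int e^{-\Theta}d\pi=1$, the negative part $\Theta_-$ has all moments under $\pi$. Finally,
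$$
-g_\rho\le(f_\rho)_++|c|+\Theta_-,\qquad -f_\rho\le(g_\rho)_++|c|+\Theta_-,
$$
and both right sides lie in $L^n(\pi)$. Thus $f_\rho\in L^n(p_0)$ and $g_\rho\in L^n(\rho)$.

By Hölder's inequality, $L^{ms'}(p_1)\subset L^m(\nu)$. We may therefore take $(\rho,n)=(p_1,ms')$ and $(\rho,n)=(\nu,m)$. Also $\log w\in L^m(\nu)$, because $w\in L^s(p_1)$ with $s>1$. Hence $\alpha^*\in L^m(p_0)$ and $\beta^*=g_\nu-g_{p_1}+\log w\in L^m(\nu)$. ∎

### A.2 Proof of Proposition 2

By Jensen's inequality,
$$
\log Z_\beta+\alpha^*=\log\mathbb E_{P^*}[e^{(\beta-\beta^*)(X_1)}\mid X_0]\ge\mathbb E_{P^*}[(\beta-\beta^*)(X_1)\mid X_0].
$$
So $G$ is well defined in $[0,\infty]$. It is convex by Hölder's inequality, and finite on bounded functions because $\alpha^*\in L^1(p_0)$.

For $\beta\in\mathcal D$, the function $\log Z_\beta$ is integrable. Integrating $\log(dP^*/dP^\beta)$ under $P^*$ gives $G(\beta)$. Data processing gives $D(\beta)\le G(\beta)$, so $\ell_\beta\in L^1(\nu)$. As $\nu(e^{\ell_\beta})=1$, we get $D(\beta)=-\nu(\ell_\beta)=\nu(\psi(\ell_\beta))$. This proves (a).

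For $\delta\in L^1(\nu)$,
$$
G(\beta+\delta)-G(\beta)=\int\log\mathbb E_{P^\beta}[e^{\delta(X_1)}\mid X_0=x]\,p_0(dx)-\nu(\delta).
$$
For $\delta=-\ell_\beta$, the integral is at most $\log\mathbb E_{P^\beta}e^{-\ell_\beta(X_1)}=0$, which proves (b). For bounded $\delta$, it lies between $p_1^\beta(\delta)$ and $\|\delta\|_\infty$, which proves (c). ∎

### A.3 Two scalar estimates

**Lemma 1.** *Let $\zeta(t)=e^t-1-\xi(t)$. Then $|\xi|\le2$, $\ \xi^2\le2\psi$ and $0\le\zeta\le2\psi$.*

*Proof.* For $t\ge0$, the inequality $\tanh(t/2)\le t/2$ reads $e^{-t}\ge(2-t)/(2+t)$. Hence, for every real $t$,
$$
\psi(t)\ge\psi(-|t|)\ge\frac{t^2}{2+|t|}=|t-\xi(t)|.
$$
The claims follow from $\xi(t)^2\le2t^2/(2+|t|)$ and $\zeta(t)=\psi(t)+t-\xi(t)$. ∎

**Lemma 2.** *For any real numbers $\ell_1,\dots,\ell_k$, the sequences of Algorithm 1 satisfy $|z_j|\le L_j$. For every $v\in\mathbb R$,*
$$
\sum_{j\le k}a_j\xi(\ell_j)(z_j-v)\le\omega_k(v)+\frac14\sum_{j\le k}A_j\psi(\ell_j).
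$$

*Proof.* We have $2(16q|z_j|)^q\le|\omega_j'(z_j)|=|s_{j-1}|\le2j^q$, so $|z_j|\le L_j$.

Let $\Phi_j$ be the convex conjugate of $\omega_j$. Its derivative is $\gamma_j^{-1}$-Lipschitz, and $\Phi_j'(s_{j-1})=z_j$. Therefore
$$
\Phi_j(s_j)\le\Phi_j(s_{j-1})-a_j\xi(\ell_j)z_j+\frac{a_j^2\xi(\ell_j)^2}{2\gamma_j}.
$$
By Lemma 1 and $a_j\le qj^{q-1}$, the last term is at most $A_j\psi(\ell_j)/4$. Since $q\ge2$, the functions $\omega_j$ are nondecreasing in $j$, so $\Phi_j\le\Phi_{j-1}$. Also $\Phi_1(s_0)=0$. Sum over $j$, and use $\Phi_k(s_k)\ge s_kv-\omega_k(v)$ with $s_k=-\sum_{j\le k} a_j\xi(\ell_j)$. ∎

### A.4 Proof of Theorem 1

Each $z_j$ is bounded. By induction and Proposition 2, all $\beta_j$ and $\bar\beta_j$ lie in $\mathcal D$, so the algorithm is well defined.

**Step 1: moving comparators.** Let $v_j$ be $\beta^*$ clipped to $[-L_j,L_j]$, and put $e_j=\nu((|\beta^*|-L_j)_+)$. Since $e^{v_j}\le e^{\beta^*}+e^{-L_j}$, we have $Z_{v_j}e^{\alpha^*}\le1+e^{\alpha^*-L_j}$. Thus
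$$
G(v_j)\le\int\log(1+e^{\alpha^*-L_j})\,dp_0+e_j.\tag{6}
$$
Also $\nu(|v_k-v_j|)\le e_j$ for $j\le k$.

**Step 2: one stage.** The function $(1-\tau_j)\bar\beta_{j-1}+\tau_jv_j$ differs from $\beta_j$ by the bounded function $\tau_j(v_j-z_j)$. Proposition 2(c) and convexity give
$$
A_jG_j\le A_{j-1}G(\bar\beta_{j-1})+a_jG(v_j)+a_j\,\nu\big((e^{\ell_j}-1)(z_j-v_j)\big).
$$
Split $e^{\ell_j}-1=\xi(\ell_j)+\zeta(\ell_j)$. We have $|z_j-v_j|\le2L_j$ and $a_j\le qA_j/j$. By Lemma 1, the $\zeta$ part contributes at most
$$
4a_jL_jD_j\le\tfrac14A_jD_j.
$$

**Step 3: summation.** We have $A_0=0$, and $G(\bar\beta_j)\le G_j-D_j$ by Proposition 2(b). Summing Step 2 gives
$$
A_kG_k+\sum_{j<k}A_jD_j\le\sum_{j\le k}a_jG(v_j)+\sum_{j\le k}a_j\,\nu\big(\xi(\ell_j)(z_j-v_j)\big)+\frac14\sum_{j\le k}A_jD_j.
$$
In the middle sum, replacing $v_j$ by $v_k$ costs at most $2\sum_{j\le k} a_je_j$. Apply Lemma 2 at each point $y$ with $v=v_k(y)$, and integrate. This yields
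$$
A_k\Big(G_k-\frac{D_k}2\Big)+\frac12\sum_{j<k}A_jD_j\le\nu(\omega_k(v_k))+\sum_{j\le k}a_j\big(G(v_j)+2e_j\big).\tag{7}
$$
Since $D_k\le G_k$, the left side is at least $A_k/2$ times the left side of (5).

**Step 4: the tail terms.** For $0\le v\le L_k$,
$$
\frac{(16q)^q}{q+1}v^{q+1}=A_k\int_0^1qt^{q-1}(v-tL_k)_+\,dt.
$$
For nonincreasing $f$, we also have $\sum_{j\le k}a_jf(L_j)\le A_k\int_0^1qt^{q-1}f(tL_k)\,dt$. By these two facts and (6), the right side of (7) is at most
$$
\frac{\gamma_k}{2}\nu(v_k^2)+A_k\int_0^1qt^{q-1}T(tL_k)\,dt.
$$
The coefficient $5=2+1+2$ in $T$ collects the contributions of $\omega_k$, $G(v_j)$ and $2e_j$. Dividing by $A_k/2$ proves (5).

**Step 5: consequences.**

(i) The first term in (5) is at most $4q^2L_k\nu(|\beta^*|)/k^2\to0$. The second tends to zero by dominated convergence, because $T(0)<\infty$ and $T(t)\downarrow0$.

(ii) Write $M=1+\|\alpha^*\|_m^m+\|\beta^*\|_m^m$. The quantity $\nu(v_k^2)$ is at most $ML_k^{2-m}$ if $m\le2$, and at most $M$ if $m\ge2$. This bounds the first term as required.

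For $t\ge0$ and real $a$,
$$
\log(1+e^{a-t})\le(a_++1)\mathbf 1_{\{t\le2a_+\}}+e^{-t/2}.
$$
Fubini's theorem then gives $I:=\int_0^\infty t^{m-2}T(t)\,dt\le C_mM$. Since $q-1\ge m-2$, the second term in (5) is at most $2qIL_k^{1-m}$.

If $m=3$ and $q>2$, the second term equals
$$
2qL_k^{-2}\int_0^{L_k}(t/L_k)^{q-2}\,tT(t)\,dt,
$$
which is $o(k^{-2})$ by dominated convergence. The algorithm does not depend on the additive constant in $\beta^*$, so we may center $\beta^*$. This gives the variance bound.

(iii) Proposition 2(c), applied at $\beta^*$, gives $G(v_j)\le2(B-L_j)_+$. Using this instead of (6), Step 4 holds with $6(B-t)_+$ in place of $T(t)$. The second term in (5) is then at most $12B^{q+1}/((q+1)L_k^q)\le4B(16qB/k)^q$. ∎

### A.5 Reduction to finite problems

A *finite problem* consists of a law $p_0$ on finitely many source labels $i$, a kernel $K(c|i)$ to finitely many terminal labels $c$, and a vector $\theta^*=(\theta^*_c)$. All labels have positive probability. We set $\nu=p_1^{\theta^*}$ and $r=\log(\nu/p_1)$, and write $\theta$ for terminal rewards.

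Call it a *$(k,g)$-obstruction* if there are nonempty sets of terminal labels $H_1\supset\dots\supset H_k$ such that:

- $r$ is constant on $H_1$;
- if $j<k$ and $\theta$ is constant on $H_j$, then $\ell_\theta$ is constant on $H_{j+1}$;
- if $\theta$ is constant on $H_k$, then $G(\theta)\ge g$.

By induction, the $j$th reward of a pointwise method is constant on $H_j$. Such a method therefore has $G_k\ge g$ on the obstruction itself. The next lemma extends this to all residual methods.

**Lemma 3.** *Given a $(k,g)$-obstruction and a residual method, there is a problem with $G_k\ge g$ whose relative potentials have the same distributions as those of the obstruction.*

*Proof.* Partition $[0,1]$ into measurable cells $C_c$ of length $\nu_c$. Draw the labels as in the finite problem, and then draw $X_1$ uniformly from $C_c$. Put $r=r_c$ and $\beta^*=\theta^*_c$ on $C_c$. The target is Lebesgue measure.

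A reward $\beta$ is admissible exactly when $\int_0^1e^\beta<\infty$. Let $\theta_c(\beta)$ be the logarithm of the average of $e^\beta$ on $C_c$. Direct computation and data processing give
$$
\ell_\beta=\beta-\theta_c(\beta)+\ell_{\theta(\beta)}(c)\ \text{ on }C_c,\qquad \mathrm{KL}(P^*\Vert P^\beta)\ge G(\theta(\beta)).\tag{8}
$$

We choose the partition while the method runs. Before $\beta_j$ is chosen, exactly the cells with labels outside $H_j$ have been fixed. Let $U_j$ be the rest of $[0,1]$. The initial cells are arbitrary. They determine $r$ and $p_1$, because $r$ is constant on $H_1$.

By Lyapunov's convexity theorem, the range of a finite atomless vector measure is convex. Hence $U_j$ can be split into pieces of prescribed lengths so that $e^{\beta_1},\dots,e^{\beta_j}$ have the same averages on each piece as on $U_j$. After receiving $\beta_j$, use such a splitting to fix the cells with labels in $H_j\setminus H_{j+1}$ and the set $U_{j+1}$. Here $H_{k+1}=\emptyset$.

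Later splittings preserve these averages. So in the final partition, $\theta(\beta_j)$ is constant on $H_j$, and the whole vector is already determined at step $j$. For $j<k$, the vector $\ell_{\theta(\beta_j)}$ is constant on $H_{j+1}$. By (8), $\ell_{\beta_j}$ is then determined at step $j$ as well, and we return it. All answers agree with the final problem. Since $\theta(\beta_k)$ is constant on $H_k$, (8) gives $G_k\ge g$. ∎

**Lemma 4.** *For every finite problem there are Brownian problems as in Theorem 2, indexed by $\eta\downarrow0$, with $|\beta^*|\le\max_c|\theta^*_c|$ and the following property. The $L^m$ norms of the potentials, and the error $G_k$ of any pointwise method, converge to their values in the finite problem.*

*Proof.* Let $d$ be the number of terminal labels. Let $\mathsf y_c$ be the standard basis of $\mathbb R^d$, and let $\mathsf x_i=(\log(K(c|i)+\eta))_c$. Given the source label $i$, draw $X_0$ uniformly from the ball $E_i$ of radius $\eta$ about $\mathsf x_i$. Let $R$ be standard Brownian motion with this initial law.

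Put $\lambda_c=N(\mathsf y_c,\eta^2I)$ and $\varphi_1=\sum_c\lambda_c$, and define
$$
\frac{dP}{dR}=\frac{\varphi_1(X_1)}{\mathbb E_R[\varphi_1(X_1)\mid X_0]}.
$$
Both endpoint factors have integrable logarithms, so $P$ is the Schrödinger bridge between its marginals. By (2), $p_1$ is positive and at most a constant times $\varphi_1$.

Given $X_0=x$, the law of $X_1$ is a mixture of the Gaussians
$$
N\Big(\mathsf y_c+\frac{\eta^2(x-\mathsf y_c)}{1+\eta^2},\ \frac{\eta^2}{1+\eta^2}I\Big)
$$
with weights proportional to $\exp(-\|x-\mathsf y_c\|^2/(2+2\eta^2))$. Uniformly in $x\in E_i$, these weights tend to $K(c|i)$, and $\eta\|x-\mathsf y_c\|\to0$. Therefore
$$
\sup_{x\in E_i}\Big\|P(X_1\in\cdot\mid X_0=x)-\sum_cK(c|i)\lambda_c\Big\|_{\rm TV}\to0.\tag{9}
$$

Say that a uniformly bounded family $\beta=\beta^\eta$ has *profile* $\theta$ if $\lambda_c(|\beta-\theta_c|)\to0$ for every $c$. Profiles are preserved by continuous pointwise operations. If $\beta$ has profile $\theta$, then (9) gives
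$$
Z_\beta\to Z_\theta(i)\ \text{ uniformly on }E_i,\qquad \Big\|p_1^\beta-\sum_cp_1^\theta(c)\lambda_c\Big\|_{\rm TV}\to0.\tag{10}
$$
The function $\log(dp_1^\beta/dp_1)$ is bounded by $2\|\beta\|_\infty$. The measures $\lambda_c$ concentrate on the disjoint balls $O_c$ of radius $1/3$ about $\mathsf y_c$. Restricting (10), for $\beta$ and for $0$, to each $O_c$ shows that $\log(dp_1^\beta/dp_1)$ has profile $(\log(p_1^\theta(c)/p_1(c)))_c$.

Choose a smooth $\beta^*$ equal to $\theta_c^*$ on $O_c$, with $|\beta^*|\le\max_c|\theta_c^*|$. Set $r=\log(dp_1^{\beta^*}/dp_1)$. This reward is bounded, it is smooth by (2), and $P^*=P^{\beta^*}$.

If $\beta$ has profile $\theta$, then $\ell_\beta$ has profile $\ell_\theta$. By induction, the rewards of a pointwise method have as profiles its rewards in the finite problem. Finally, (10) lets us pass to the limit in the definition of $G$ and in the norms of the potentials. ∎

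Suppose that $K(\cdot|i)$ is uniform on $\{i-1,i\}$. Then the same proof works with $d=1$, $\mathsf y_c=c\,\eta^{-1/2}$ and $\mathsf x_i=(i-\frac12)\eta^{-1/2}$, since the two limits preceding (9) still hold.

### A.6 Proof of Theorem 2

By Lemmas 3 and 4, it suffices to construct finite problems with some slack in the constants. For (i) and (ii) they must be obstructions.

**The path.** Let $i$ be uniform on $\{1,\dots,n\}$, and let $K(\cdot|i)$ be uniform on $\{i-1,i\}$. Write $\Lambda(t)=1/(1+e^{-t})$ and $\Delta_i=\theta_i-\theta_{i-1}$, with the conventions $\Delta_0=-\Delta_1$ and $\Delta_{n+1}=-\Delta_n$. With $\mathrm{kl}$ the binary relative entropy,
$$
\frac{p_1^\theta(c)}{p_1(c)}=1+\Lambda(\Delta_c)-\Lambda(\Delta_{c+1}),\qquad G(\theta)=\frac1n\sum_{i=1}^n\mathrm{kl}\big(\Lambda(\Delta_i^*)\Vert\Lambda(\Delta_i)\big).\tag{11}
$$

**Part (i).** Take $n=4k$, $\theta_c^*=Bc/n$ and $H_j=\{j,\dots,n-j\}$. By (11), $r=0$ on $H_1$. If $\theta$ is constant on $H_j$, then $\ell_\theta=0$ on $H_{j+1}$. If $\theta$ is constant on $H_k$, then at least half of the $\Delta_i$ vanish. Pinsker's inequality and $B/(8k)\le1/8$ give
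$$
G(\theta)\ge\Big(\Lambda\big(\tfrac Bn\big)-\tfrac12\Big)^2=\frac14\tanh^2\frac{B}{8k}\ge\frac{B^2}{262k^2}.
$$

**Part (iii).** Take $n=\lceil\sqrt{10k}\,\rceil$ and $\theta_c^*=B\cos(\pi c/n)$. By (11) and $\Lambda'\le1/4$,
$$
|e^{r_c}-1|\le\frac{B\pi^2}{4n^2}\le\frac{B}{4k}\le\frac14 .
$$
Hence $\|r\|_\infty\le B/(2k)$.

The TSBM map is
$$
(\theta-\ell_\theta)_c=-\log\sum_i \frac{p_0(i)K(c|i)}{\nu_cZ_\theta(i)}.
$$
It preserves order and commutes with adding constants, so it is nonexpansive in the sup norm. Its first increment is $r$. The $k$th reward $\theta$ therefore satisfies $\|\theta\|_\infty\le B/2$, and so $\sum_{i=1}^n(\Delta_i-\Delta_i^*)\ge B$.

We have $|\Delta_i^*|\le\pi B/n\le1$. The convex function $t\mapsto\mathrm{kl}(\Lambda(\Delta_i^*)\Vert\Lambda(\Delta_i^*+t))$ vanishes to first order at $0$. Its second derivative on $[-1,1]$ is at least $\Lambda'(2)>1/10$. It thus dominates the convex $C^1$ function $\Upsilon$ that equals $t^2/20$ on $[-1,1]$ and is affine on either side. Jensen's inequality gives
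$$
G_k\ge\Upsilon(B/n)=\frac{B^2}{20n^2}\ge\frac{B^2}{350k}.
$$

**Part (ii): construction.** Let $n=2k+1$, $\mu=1/(4n)$ and $\Gamma=4/\mu^3$. Both label sets are $\{0,\dots,n\}$. The source and the target have the same weights: $\nu_0=3/4$, and $\nu_c=\mu$ for $c\ge1$. Put
$$
N_t=\sum_{c\le t}\nu_c,\qquad F_t=\sum_{c\le t}\nu_c\Gamma^c\le\Gamma^t,
$$
with $N_{-1}=F_{-1}=0$. Define $S_{-1}=0$ and, for $0\le t\le n$,
$$
S_t(c)=\begin{cases}2F_{t-1}/\mu,&c<t,\\ \big(N_tF_t-2N_{t-1}F_{t-1}/\mu\big)/\nu_t,&c=t,\\ N_t\Gamma^c,&c>t.\end{cases}
$$
Then $\sum_c\nu_cS_t(c)=N_tF_n$. Set $\kappa_i=(S_i-S_{i-1})/\nu_i$. We have $\kappa_0(c)=\Gamma^c$, and for every $i$,
$$
\sum_c\nu_c\kappa_i(c)=F_n,\qquad \kappa_i(c)=\Gamma^c\ \text{ for }c>i,\qquad \kappa_i\text{ is constant on }\{c\le i-2\}.\tag{12}
$$

For $i\ge1$, the remaining entries satisfy the following.

- If $c\le i-2$, then $\kappa_i(c)=2\Gamma^{i-1}/\mu$.
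- Since $S_{i-1}(i-1)\le F_{i-1}/\mu$, we have $\kappa_i(i-1)\ge F_{i-1}/\mu^2$.
- Since $F_i\ge\mu\Gamma^i$, we have $\kappa_i(i)\ge\Gamma^i-2\Gamma^{i-1}/\mu^3=\Gamma^i/2$.

Thus $1\le\kappa_i(c)\le F_n/\mu\le\Gamma^{n+1}$ for all $i,c$. Hence $K(c|i)=\nu_c\kappa_i(c)/F_n$ is a positive Markov kernel, and
$$
e^{\ell_\theta(c)}=\frac{e^{\theta_c}}{F_n}\sum_i\frac{\nu_i\kappa_i(c)}{Z_\theta(i)}.\tag{13}
$$
By Sinkhorn's theorem, a positive matrix can be scaled to any positive marginals of equal mass. So there is $\theta^*$ with $p_1^{\theta^*}=\nu$. By (13), its oscillation is at most $B:=(n+1)\log\Gamma$. We normalize it so that $|\theta^*|\le B$.

**Part (ii): the obstruction property.** Suppose that $\theta$ is constant on $\{0,\dots,t\}$. By (12), $Z_\theta(i)=Z_\theta(0)$ for all $i\le t$. The sum in (13) is then
$$
\frac{S_t(c)}{Z_\theta(0)}+\sum_{i>t}\frac{\nu_i\kappa_i(c)}{Z_\theta(i)},
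$$
which is constant on $\{0,\dots,t-1\}$. Take $H_j=\{0,\dots,n-j\}$. This proves the second property of an obstruction. The case $\theta=0$, $t=n$ proves the first, since $r=-\ell_0$.

For the third, let $\theta$ be constant on $H_k=\{0,\dots,k+1\}$. Let $E$ be the event that both labels are $0$. The marginal constraints force $P^*(E)\ge1/2$. Comparing the terminal labels $0$ and $k+1$ for the source label $0$ gives
$$
P^\theta(E)\le\frac{1}{\mu\Gamma^{k+1}}\le\frac14\Gamma^{-k}.
$$
By data processing,
$$
G(\theta)\ge P^*(E)\log\frac1{P^\theta(E)}-\log2\ge\frac k2\log\Gamma\ge\frac B8.
$$

**Part (ii): normalization.** Give this problem total mass $B^{-m}/2$. Put the remaining mass on one new source label and one new terminal label, connected only to each other, with potentials zero. Residuals on the old labels are unchanged, and $G$ is multiplied by $B^{-m}/2$.

The result is a $(k,B^{1-m}/16)$-obstruction with $\|\alpha^*\|_m^m\le1/2$ and $\|\theta^*\|_m^m\le1/2$. Since
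$$
B=(2k+2)\log\big(256(2k+1)^3\big)\le Ck\log(k+1),
$$
part (ii) follows. ∎
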